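# Normative Ceilings and Social Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the norm-dependent perturbed utility model of Hashidate and Yoshihara, the most normative alternative on a menu determines the cost of randomizing. Their characterization assumes a selfish decision maker, requires every utility level to be available under every normative ceiling, and postulates the marginal costs in an axiom. We characterize the model for an arbitrary social utility. We assume positive choice probabilities and a one-sided richness condition: all sufficiently low utilities are available under each ceiling. The model then holds exactly when some ranking of the alternatives satisfies two conditions, each comparing four menus. Three menus would not suffice. The utility, the costs and the norm are jointly identified among such representations, up to normalization, which answers a question left open by those authors. Under their two-sided richness, violations of Regularity reveal the ranking directly. Without richness, we characterize finite data sets and identify the utility among continuous representations on any convex domain. We also show that on the closed dictator line no finitely refutable axioms characterize the model, even together with Continuity.

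**Keywords**: Stochastic Choice, Social Preferences, Perturbed Utility, Personal Norms, Regularity, Identification.
**JEL Classification Numbers**: D63; D64; D81.

> How selfish soever man may be supposed, there are evidently some principles in his nature, which interest him in the fortune of others.
>
> Adam Smith, *The Theory of Moral Sentiments*, 1759

## 1 Introduction

### 1.1 Motivation

*Regularity* says that enlarging a menu never makes an old alternative more likely. Hashidate and Yoshihara (2026; henceforth HY) explain failures of Regularity in giving by a *normative ceiling*. The most normative alternative on the menu determines how costly it is to concentrate probability. A new alternative that raises the ceiling compresses the choice probabilities, so an unlikely incumbent can gain.

Nothing in this mechanism requires selfishness. Write an allocation as (own, recipient) and consider an inequity-averse dictator with utility $u(x)=x_1-0.7|x_1-x_2|$, as in Fehr and Schmidt (1999). Let her choose by a logit rule with temperature $2^{(t-5)/5}$, where $t$ is the largest gift on the menu. Her choice probabilities are as follows.

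| Menu | $(0,10)$ | $(5,5)$ | $(10,0)$ |
|---|---|---|---|
| $\{(5,5),(10,0)\}$ | – | 0.881 | 0.119 |
| $\{(0,10),(5,5),(10,0)\}$ | 0.002 | 0.730 | 0.268 |

She usually splits equally. The option of giving everything away more than doubles the probability that she keeps everything. HY's model excludes both features, because there the most selfish alternative is always the most likely and never gains from an expansion.

**The gap: what the existing theorem leaves open.** HY's Theorem 2.1 has three limitations. First, utility depends on the decision maker's own payoff alone, and their definition of the norm relies on this. They leave open whether a social utility can be identified together with the norm (their Sections 3.2 and 4). Second, their central axiom, Normative Independence, asserts the existence of a family of functions that turn out to be the marginal costs. Third, their richness axiom requires arbitrarily attractive alternatives under every ceiling. This fails whenever a budget bounds utility from above. We address all three limitations.

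### 1.2 Overview

Our first contribution is a characterization for an arbitrary utility on an arbitrary set of alternatives (Theorem 2.1). Under Positivity and a one-sided richness condition, *Dilution*, the model is equivalent to two conditions on a ranking of the alternatives. *Gap Consistency* says that two comparisons of utility gaps never contradict each other. *Gap Selectivity* says that the same increase in competition moves a probability less under a higher ceiling. Each compares four menus, and neither mentions an unobserved function. Conditions on three menus cannot replace them (Proposition 3.1). We also dispense with HY's continuity axiom, twice differentiability, Inada condition at one and "level activity" condition.

The second contribution is identification. With one-sided richness, the utility, the costs and the norm are unique up to the unavoidable normalizations (Theorem 2.3). With two-sided richness, as in HY, the ranking need not be postulated: $a$ is normatively better than $b$ exactly when adding $a$ to some menu containing $b$ violates Regularity (Theorem 2.2). On any convex domain, with no richness, the utility is identified among representations with continuous utility and norm. So is the norm, if costs are strictly ordered and utility is nowhere locally constant (Theorem 2.4).

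The third contribution concerns characterization without richness. We give one for finite data sets (Proposition 3.2). On the closed dictator line, we show that Continuity and finitely refutable axioms cannot give one (Proposition 3.3).

### 1.3 Related Literature

The model is HY's, and theirs is the only earlier characterization of it that we know. It builds on the additive perturbed utility (APU) of Fudenberg, Iijima and Strzalecki (2015; henceforth FIS), and on the menu-based normative standard of Dillenberger and Sadowski (2012). FIS characterize menu-independent APU by an acyclicity condition on cycles of every length, or by the existence of a rescaling of probabilities. Their acyclicity theorem for infinite domains uses continuity and a richness condition under which utility is onto $\mathbb R$. Gap Selectivity is a variant of the selectivity comparisons of FIS and HY.

Gap Consistency adapts tradeoff consistency (Wakker, 1989; Köbberling and Wakker, 2003) to choice probabilities. Our proof uses Hölder's method of measurement (see Krantz, Luce, Suppes and Tversky, 1971). Indexing menus by one number in which all shares are monotone is familiar from Young (1987), from FIS, and from Ruan, Li, Murthy and Natarajan (2022). The difficulty here is that a menu must contain its own ceiling and its probabilities must sum to one. The observations therefore do not form a product set, and on such domains local additivity need not be global (Chateauneuf and Wakker, 1993).

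Lim (2021) studies deterministic choice in which the top alternative of a subjective ranking selects the preference parameter. Cattaneo, Ma, Masatlioglu and Suleymanov (2020) use violations of Regularity to reveal preference under random attention. We use them to reveal the norm.

### 1.4 Outline

Section 2 presents the axioms and the main results. Section 3 examines their limits, and Section 4 concludes. Appendix A contains the proofs, Appendix B compares our conditions with HY's, and Appendix C shows that the axioms of Theorem 2.1(a) are independent.

## 2 Axiomatization

Let $X$ be any nonempty set of *allocations*. In examples $X\subseteq\mathbb R^2$, and $x_1$ is the decision maker's payoff. A *menu* is a nonempty finite subset of $X$, and it is *proper* if it has at least two elements. A stochastic choice function $\rho$ assigns to each menu $A$ a distribution $\rho(\cdot,A)\in\Delta(A)$.

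**Model.** Let $u:X\to\mathbb R$ be a *utility* and $\varphi:X\to\mathbb R$ a *norm*. The *ceiling* of a menu is $\varphi(A):=\max_{x\in A}\varphi(x)$. For each level $t\in\varphi(X)$ there is a cost $c(\cdot,t):[0,1]\to\mathbb R\cup\{+\infty\}$, with derivative $g_t$ on $(0,1)$, such that:

(i) $c(\cdot,t)$ is finite, $C^1$ and strictly convex on $(0,1)$, and its endpoint values are its limits;

(ii) $g_t(p)\to-\infty$ as $p\to0$;

(iii) $g_{t'}-g_t$ is non-decreasing whenever $t<t'$.

For $C^2$ costs, (iii) says that curvature rises with the ceiling.

**Definition 2.1** (Norm-Dependent APU). A tuple $(u,\varphi,c)$ as above *represents* $\rho$ if, for every proper menu $A$,
$$\rho(\cdot,A)=\operatorname*{argmax}_{p\in\Delta(A)}\ \sum_{x\in A}\Bigl(u(x)p(x)-c\bigl(p(x),\varphi(A)\bigr)\Bigr).\tag{1}$$

Put $X_t:=\{x:\varphi(x)\le t\}$. A representation *has fillers* if, for every level $t$, the set $u(X_t)$ contains a half-line $(-\infty,m_t)$. Above that half-line the set may be bounded or have gaps. The representation has *full range* if $u(X_t)=\mathbb R$ for every level $t$. It is *normalized* if $g_{t'}-g_t$ is non-constant whenever $t<t'$. Any representation can be normalized without losing fillers or full range (Lemma A.4).

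### 2.1 Axioms

A *norm ranking* is a complete and transitive relation $\succsim_n$ on $X$. We compare menus by their $\succsim_n$-best elements, so $A\sim_nB$ means that $A$ and $B$ share a ceiling. The conditions have the following roles.

| Condition | Role |
|---|---|
| Positivity | Keeps choice probabilities interior. |
| Gap Consistency | Yields one utility, and one marginal cost per ceiling. |
| Gap Selectivity | Orders the costs by curvature. |
| Dilution | Supplies unattractive alternatives under each ceiling. |

**Axiom 2.1** (Positivity). $\rho(x,A)>0$ whenever $x\in A$.

Suppose that, under a common ceiling, $x$ is at least as likely as $z$ while $y$ is at most as likely as $w$. This suggests that the advantage of $x$ over $y$ is at least that of $z$ over $w$.

**Definition 2.2** (Revealed Gaps). For allocations $x,y,z,w$, not necessarily distinct, write $(x,y)\trianglerighteq(z,w)$ if there are proper menus $A\sim_nB$ with $x,y\in A$ and $z,w\in B$ such that
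$$\rho(x,A)\ge\rho(z,B)\quad\text{and}\quad\rho(y,A)\le\rho(w,B).$$
Write $(x,y)\triangleright(z,w)$ if such menus exist with at least one inequality strict.

**Axiom 2.2** (Gap Consistency). If $(x,y)\trianglerighteq(z,w)$, then not $(z,w)\triangleright(x,y)$.

This is a weak axiom of revealed preference for gaps. The two comparisons may be made under different ceilings. No condition is placed on longer cycles.

Next, suppose that $z'$ is exactly as likely in $A'$ as $z$ is in $A$, and that the two menus share a ceiling. Then the gap between $z'$ and $z$ measures how much more competitive $A'$ is than $A$.

**Axiom 2.3** (Gap Selectivity). Let $A\sim_nA'\succsim_nB\sim_nB'$ be proper menus. Let $z\in A\cap B$ and $z'\in A'\cap B'$ satisfy $\rho(z,A)=\rho(z',A')$ and $\rho(z,B)=\rho(z',B')$. Then, for $x\in A\cap A'$ and $y\in B\cap B'$,
$$\rho(x,A')<\rho(x,A)=\rho(y,B)\quad\Longrightarrow\quad\rho(y,B')\le\rho(x,A').$$

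In words, starting from equal probabilities, the same increase in competition takes at least as much from $y$ under the lower ceiling as from $x$ under the higher one.

**Axiom 2.4** (Dilution). For every menu $A$, $x\in A$ and $q\in(0,\rho(x,A))$, there is $\varepsilon>0$ with the following property. For each $p\in(0,\varepsilon)$, there are a menu $B\supseteq A$ with $B\sim_nA$ and an allocation $z\in B$ such that $\rho(x,B)=q$ and $\rho(z,B)=p$.

Dilution lets the analyst lower a probability to any target without raising the ceiling, while giving some alternative any sufficiently small probability. The menus required may be large.

### 2.2 Results

**Theorem 2.1.** *Suppose that $\rho$ satisfies Positivity. The following statements are equivalent.*

*(a) Some norm ranking satisfies Gap Consistency, Gap Selectivity and Dilution.*

*(b) $\rho$ has a norm-dependent APU representation with fillers.*

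*Given a ranking as in (a), the representation can be taken normalized, with $\varphi(a)\ge\varphi(b)$ whenever $a\succsim_nb$.*

**The steps of the proof.** We first fix a ceiling. Dilution acts on small probabilities, and Gap Consistency makes these actions an ordered semigroup. Hölder's argument identifies the semigroup with $[0,\infty)$, which gives the marginal cost near zero. Every allocation can be diluted into that region, and this defines its utility. Allocations with small probabilities then serve to measure the marginal cost on the rest of $(0,1)$. Finally, Gap Consistency aligns the utilities found under different ceilings, and Gap Selectivity orders the costs.

If the ranking is total indifference, Steps 1–4 of the proof already give a menu-independent APU. So FIS's baseline model, with a utility whose range contains a lower half-line, is characterized by Positivity, Gap Consistency and Dilution.

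**Example 2.1** (Budget constraints). Let $c(p,t)=\gamma(t)\,p\ln p$ with $\gamma$ positive and increasing, so that $\rho$ is logit with temperature $\gamma(\varphi(A))$. The dictator of Section 1.1 has fillers on the budget set $\{x:x_1+x_2\le10,\ x_2\ge0\}$, because she can destroy money without giving more. On the open dictator line $\{x:x_1+x_2=10,\ x_1,x_2>0\}$, the utility $\theta\ln x_1+(1-\theta)\ln x_2$ with $\theta\in(0,1)$ has fillers both for $\varphi(x)=x_2$ and for $\varphi(x)=-|x_1-x_2|$. In all these cases utility is bounded above, and HY's theorem does not apply.

Theorem 2.1 quantifies over rankings. With two-sided richness the ranking can be read from $\rho$.

**Definition 2.3** (Revealed Norm). Write $a\succ^\rho b$ if there is a menu $B$ with $b\in B$ and $a\notin B$ such that $\rho(y,B\cup\{a\})>\rho(y,B)$ for some $y\in B$. Write $a\succsim^\rho b$ if not $b\succ^\rho a$.

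**Axiom 2.5** (Binary Richness). For every $a$ and every $p\in(0,1)\setminus\{\frac12\}$, there is $y$ with $a\succsim_ny$ and $\rho(y,\{a,y\})=p$.

**Theorem 2.2.** *Suppose that $\rho$ satisfies Positivity. The following statements are equivalent.*

*(a) $\succsim^\rho$ is a norm ranking and satisfies Gap Consistency, Gap Selectivity, Dilution and Binary Richness.*

*(b) $\rho$ has a norm-dependent APU representation with full range.*

*In every normalized representation with full range, $a\succ^\rho b$ if and only if $\varphi(a)>\varphi(b)$. A menu $B$ with three elements suffices in Definition 2.3.*

Selfishness and continuity can be added separately. When $X$ is a metric space, $\rho$ satisfies *Continuity* if its probabilities converge whenever the elements of a menu converge to distinct limits.

**Proposition 2.1.** *Let $\rho$ have a representation with fillers.*

*(i) If $X\subseteq\mathbb R^2$, then $u$ is a strictly increasing function of $x_1$ if and only if $\rho(x,\{x,y\})\ge\frac12\iff x_1\ge y_1$ for all $x\ne y$.*

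*(ii) If $X$ is a metric space, then $\rho$ satisfies Continuity if and only if it has a normalized representation with fillers in which $u$, $\varphi$ and $(p,t)\mapsto g_t(p)$ are continuous.*

We turn to uniqueness.

**Theorem 2.3.** *Let $(u,\varphi,c)$ and $(\hat u,\hat\varphi,\hat c)$ represent $\rho$, both with fillers. Then:*

*(i) $\hat u=\alpha u+\beta$ for some $\alpha>0$ and $\beta\in\mathbb R$;*

*(ii) for each $a\in X$, the function $\hat g_{\hat\varphi(a)}-\alpha g_{\varphi(a)}$ is constant;*

*(iii) if both representations are normalized, $\hat\varphi$ is a strictly increasing transformation of $\varphi$.*

On convex domains, continuity can take the place of fillers. Call the costs *strictly ordered* if $g_{t'}-g_t$ is strictly increasing whenever $t<t'$.

**Theorem 2.4.** *Let $X\subseteq\mathbb R^m$ be convex. Let $(u,\varphi,c)$ and $(\hat u,\hat\varphi,\hat c)$ represent $\rho$, with $u,\hat u,\varphi,\hat\varphi$ continuous. Then:*

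*(i) $\hat u$ is a positive affine transformation of $u$;*

*(ii) if both cost families are strictly ordered and $u$ is constant on no nonempty relatively open subset of $X$, then $\hat\varphi$ is a strictly increasing transformation of $\varphi$.*

This result applies to compact budget sets, including the closed dictator line.

## 3 Discussion

### 3.1 Why Four Menus Are Needed

The next example lets utility vary with the ceiling, as does HY's example for the independence of Normative Independence. It is chosen so that no three menus can detect the variation.

**Proposition 3.1.** *Let $X=\mathbb R^2$ and $\psi_t(v):=v+e^{-t}v^3$. Let $\rho(x,A)$ be proportional to $\exp\psi_t(x_1)$, where $t=\max_{y\in A}y_2$. Then $\succsim^\rho$ ranks allocations by $x_2$, and Positivity, Continuity, Dilution and Binary Richness hold. On any three menus, $\rho$ agrees with a full-range norm-dependent APU with $\varphi(x)=x_2$. But $\rho$ has no norm-dependent APU representation.*

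This $\rho$ satisfies every necessary condition whose failure can always be established from three menus. Such conditions therefore cannot replace Axioms 2.2 and 2.3 in Theorem 2.1 or 2.2.

### 3.2 Domains without Fillers

Let $\mathcal D$ be a finite collection of proper menus, such as an experimental design. A *loop* is a finite list of triples $(x^k,y^k,A^k)$, with $x^k,y^k\in A^k\in\mathcal D$, in which $(y^k)_k$ is a rearrangement of $(x^k)_k$. Given a norm ranking, define for $B\in\mathcal D$ and $p\in(0,1)$
$$N(B,p):=\sum_{k:\,A^k\succsim_nB}\Bigl(\mathbf 1[\rho(x^k,A^k)>p]-\mathbf 1[\rho(y^k,A^k)>p]\Bigr).$$
The loop is *improving* if $N\ge0$ everywhere and $N(B,p)>0$ for some $p$ and some lowest-ranked $B\in\mathcal D$.

**Proposition 3.2.** *Positive choice probabilities on $\mathcal D$ agree with a norm-dependent APU if and only if some norm ranking admits no improving loop.*

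This extends the finite acyclicity theorem of FIS by the linear-inequality method of Scott (1964). It covers every finite $X$. It does not extend to infinite domains, even under Continuity.

**Proposition 3.3.** *Let $X=\{(10-v,v):0\le v\le10\}$. On proper menus, let $\rho(x,A)$ be proportional to $\exp(-x_2/\max_{y\in A}y_2)$. Then $\rho$ satisfies Positivity and Continuity. On each finite collection of menus, it agrees with a norm-dependent APU with $u(x)=x_1$ and $\varphi(x)=x_2$. But $\rho$ has no norm-dependent APU representation.*

So on this domain, no family of necessary conditions that are each refutable by finitely many menus is sufficient, even with Continuity added.

## 4 Conclusion

The normative-ceiling model does not need a selfish decision maker. When all sufficiently low utilities are available under each ceiling, two four-menu conditions characterize it, and choices separate the social utility from the norm.

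Two questions remain. We have not characterized the model on infinite domains without fillers, and Proposition 3.3 shows that some further infinite condition would be needed there. We also do not know a description of the norm under one-sided richness that is as simple as Definition 2.3.

## Appendix

## A Proofs

### A.1 Preliminaries

Write $F_t:=g_t^{-1}$, an increasing homeomorphism of $(-\infty,g_t(1^-))$ onto $(0,1)$. Write $G_t(p):=g_t(p)-g_t(1-p)$, an increasing homeomorphism of $(0,1)$ onto $\mathbb R$.

**Lemma A.1.** *For any reals $v_1,\dots,v_n$ with $n\ge2$, exactly one $\lambda$ solves $\sum_iF_t(v_i-\lambda)=1$. For a proper menu $A$ with ceiling $t$, the maximizer in (1) is the unique strictly positive distribution satisfying, for some $\lambda_A$,*
$$g_t(\rho(x,A))=u(x)-\lambda_A\qquad(x\in A).\tag{2}$$
*If $a\succ^\rho b$, then $\varphi(a)>\varphi(b)$.*

*Proof.* The sum is continuous and strictly decreasing in $\lambda$, and it tends to $0$ as $\lambda\to\infty$. As $\lambda$ falls to $\max_iv_i-g_t(1^-)$, the largest term tends to $1$ while the other terms are positive and increase. So $\lambda$ exists and is unique. By strict concavity, the solution of (2) is the unique maximizer.

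If adding $a$ to a proper menu $B$ leaves the ceiling unchanged, the multiplier rises and every incumbent loses. A violation of Regularity therefore requires $\varphi(a)>\varphi(B)$. ∎

**Lemma A.2** (Padding). *Suppose that the representation has fillers. Let $S$ be a menu with ceiling $t$, let $s\le t$ be a level, and let $\lambda$ satisfy $\sum_{x\in S}F_t(u(x)-\lambda)<1$, with every term defined.*

*(i) For all sufficiently small $p>0$, some $z\in X_s\setminus S$ has $F_t(u(z)-\lambda)=p$.*

*(ii) Some proper menu $B\supseteq S$ has $B\setminus S\subseteq X_s$ and $\lambda_B=\lambda$.*

*Proof.* For small $p$, the number $\lambda+g_t(p)$ is below $m_s$ and below $\min_Su$. This gives (i). For (ii), write the missing probability as a finite sum of distinct, sufficiently small numbers, and add the corresponding allocations from (i). ∎

**Lemma A.3.** *Let $v,v':Y\to\mathbb R$, where $v(Y)$ contains a half-line. Suppose that $v(x)>v(y)$ implies $v'(x)>v'(y)$, and that equal $v$-differences imply equal $v'$-differences. Then $v'$ is a positive affine transformation of $v$.*

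*Proof.* For $d\in\mathbb R$, put $k(d):=v'(x)-v'(y)$ for any $x,y$ with $v(x)-v(y)=d$. This is well defined. Taking three points in the half-line shows that $k$ is additive. It is positive on positive numbers, so $k(d)=\alpha d$ with $\alpha>0$. ∎

**Lemma A.4** (Canonical Index). *For each $a\in X$, let $h_a:(0,1)\to\mathbb R$ be continuous and strictly increasing, with $h_a(0^+)=-\infty$ and $h_a(\frac12)=0$. Let $\succsim_n$ be a norm ranking such that $h_a-h_b$ is non-decreasing whenever $a\succsim_nb$. Put*
$$\varphi^*(a):=\sum_{k\ge3}2^{-k}\arctan\bigl(h_a(1-\tfrac1k)-h_a(\tfrac1k)\bigr).\tag{3}$$
*Then $a\succsim_nb$ implies $\varphi^*(a)\ge\varphi^*(b)$, and $c(p,\varphi^*(a)):=\int_{1/2}^ph_a$ is a well-defined, normalized cost family. In particular, every representation can be normalized, keeping $u$ and preserving fillers and full range.*

*Proof.* If $a\succsim_nb$, each term for $a$ is at least the corresponding term for $b$. All terms are equal only if $h_a-h_b$ is constant on every $[\frac1k,1-\frac1k]$, that is, only if $h_a=h_b$. Since the ranking is complete, the first assertions follow.

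For the last assertion, rank by $\varphi$ and take $h_a=g_{\varphi(a)}-g_{\varphi(a)}(\frac12)$. Equation (2) is preserved, and $\{\varphi^*\le\varphi^*(a)\}\supseteq\{\varphi\le\varphi(a)\}$. ∎

The last lemma is a version of Hölder's theorem. We include the classical argument because our hypotheses are one-sided.

**Lemma A.5.** *Let $\circ$ be an associative operation on $Q=(0,e]$, with identity $e$, strictly increasing in each argument. Suppose that $q\mapsto q\circ q'$ is a homeomorphism of $Q$ onto $(0,q']$ for each $q'$. Then there is a decreasing homeomorphism $\ell:Q\to[0,\infty)$ with $\ell(q\circ q')=\ell(q)+\ell(q')$.*

*Proof.* For $q<e$, the powers $q^n$ decrease to $0$. Indeed, a positive limit $q^*$ would satisfy $q^*=q^*\circ q<q^*$, by continuity in the first argument.

Fix $r<e$. Let $M(q)$ be the integer $m\ge0$ with $r^{m+1}<q\le r^m$. Monotonicity gives
$$M(q)+M(q')\le M(q\circ q')\le M(q)+M(q')+1.$$
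By Fekete's lemma, $\ell(q):=\lim_nM(q^n)/n$ exists and is finite. The function $\ell$ is non-increasing, with $\ell(e)=0$ and $\ell(r)=1$.

Exchanging adjacent factors shows that $(q\circ q')^n$ lies between $q^n\circ q'^n$ and $q'^n\circ q^n$. So $M((q\circ q')^n)$ is within $1$ of $M(q^n)+M(q'^n)$, and $\ell$ is additive. If $q<e$, then $q^n\le r$ for some $n$, so $\ell(q)>0$.

Whenever $q''<q'$, we can write $q''=q\circ q'$ with $q<e$. Hence $\ell$ is strictly decreasing, and $\ell(Q)$ is closed under sums and non-negative differences. Since $\ell([r,e])$ is an infinite subset of $[0,1]$, the set $\ell(Q)$ contains arbitrarily small positive numbers and is dense in $[0,\infty)$. A monotone function with dense image has no jumps, so $\ell$ is continuous and onto. ∎

### A.2 Theorem 2.1: Sufficiency

Let $\succsim_n$ be as in (a). Write $(x,y)\approx(z,w)$ if both inequalities in Definition 2.2 hold with equality for some proper menus $A\sim_nB$. Gap Consistency has three consequences.

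**(C1)** *The sign of $\rho(x,A)-\rho(y,A)$ is the same in every menu containing $x$ and $y$.* Otherwise, after relabeling, $\rho(x,A)\ge\rho(y,A)$ and $\rho(y,B)>\rho(x,B)$. Then $(x,y)\trianglerighteq(y,x)$ and $(y,x)\triangleright(x,y)$.

**(C2)** *If $A\sim_nB$, the sign of $\rho(x,A)-\rho(x,B)$ is the same for all $x\in A\cap B$.* Otherwise some $x,y\in A\cap B$ satisfy $(x,y)\triangleright(x,y)$, and hence also $(x,y)\trianglerighteq(x,y)$.

**(C3)** *Suppose $(x,y)\approx(z,w)$. If $C\sim_nD$ are proper, $x,y\in C$, $z,w\in D$ and $\rho(y,C)=\rho(w,D)$, then $\rho(x,C)=\rho(z,D)$.* Otherwise one of the two gaps is revealed strictly larger than the other.

In Steps 1–4 we fix $a\in X$. Put $L(a):=\{x:a\succsim_nx\}$. An *$a$-menu* is a menu $A$ with $a\in A\subseteq L(a)$, and its *index* is $\rho(a,A)$.

#### Step 1: Share functions

If $A\subsetneq B$ are $a$-menus, the elements of $A$ lose probability in total, by Positivity. By (C2) each of them loses, so the index falls.

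For finite $S\subseteq L(a)$, let $q_S$ be the index of $S\cup\{a\}$, and write $q_x$ for $q_{\{x\}}$. By the preceding paragraph and Dilution, the indices of the $a$-menus containing $S$ form exactly the interval $(0,q_S]$.

For $x\in L(a)$ and $q\le q_x$, let $f_x(q)$ be the probability of $x$ in an $a$-menu of index $q$ that contains $x$. By (C2), $f_x$ is well defined and strictly increasing. Dilution, applied to $x$ in $\{a,x\}$, shows that its image is $(0,f_x(q_x)]$. Hence $f_x$ is continuous and $f_x(0^+)=0$. Note that $q_a=1$ and $f_a(q)=q$.

We will use the following criterion:
$$\text{if }q\le q_x\text{ for all }x\in S\text{ and }\sum_{x\in S\cup\{a\}}f_x(q)\le1,\text{ then }q\le q_S.\tag{4}$$
It holds because the sum equals $1$ at $q_S$ and is strictly increasing in $q$.

#### Step 2: The marginal cost near zero

Apply Dilution to $\{a\}$ with target $\frac12$. This gives an interval $I=(0,\delta)$ with $\delta<\frac14$ and, for each $p\in I$, an allocation $z_p\in L(a)$ with $f_{z_p}(\frac12)=p$. By (4), any two of these allocations lie together in an $a$-menu of any index $q\in Q:=(0,\frac12]$.

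Define $T_q:I\to I$ by $T_q(p):=f_{z_p}(q)$. Then $T_{1/2}$ is the identity. Each $T_q$ is strictly increasing, by (C1). For fixed $p$, the map $q\mapsto T_q(p)$ is an increasing homeomorphism of $Q$ onto $(0,p]$.

Fix $p_0\in I$ and define $q\circ q'$ by $T_{q\circ q'}(p_0)=T_q(T_{q'}(p_0))$. We claim that
$$T_{q\circ q'}(p)=T_q(T_{q'}(p))\quad\text{for all }p\in I.$$
Put $r:=T_{q'}(p)$ and $r_0:=T_{q'}(p_0)$. Menus of indices $q'$ and $\frac12$ show that $(z_p,z_{p_0})\approx(z_r,z_{r_0})$. The probability of $z_{p_0}$ at index $q\circ q'$ equals that of $z_{r_0}$ at index $q$. By (C3), the same holds for $z_p$ and $z_r$, which proves the claim.

Thus $\circ$ is associative with identity $\frac12$. The other hypotheses of Lemma A.5 follow from the listed properties of $T$. Write $T^s:=T_{\ell^{-1}(s)}$ for $s\ge0$. Then $T^sT^{s'}=T^{s+s'}$, and $s\mapsto T^s(p)$ is a decreasing homeomorphism of $[0,\infty)$ onto $(0,p]$.

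For $p'\le p$ in $I$, let $\sigma(p,p')$ be the unique $s$ with $T^s(p)=p'$. We have $\sigma(p,p'')=\sigma(p,p')+\sigma(p',p'')$ for $p''\le p'\le p$. So there is a function $h:I\to\mathbb R$ with
$$h(T^s(p))=h(p)-s.\tag{5}$$
This function is continuous and strictly increasing, and $h(0^+)=-\infty$.

#### Step 3: The utility under one ceiling

For $x,y\in L(a)$, call $q$ *small for $(x,y)$* if $q\le q_{\{x,y\}}$ and $f_x(q),f_y(q)\in I$. Every $q$ close enough to zero is small.

Let $q'<q$ be small for $(x,y)$, and put $p:=f_x(q)$ and $p':=f_y(q)$. Then $(x,y)\approx(z_p,z_{p'})$. Choose $s$ with $T^s(p')=f_y(q')$. By (C3), $T^s(p)=f_x(q')$. Equation (5) now shows that
$$d(x,y):=h(f_x(q))-h(f_y(q))$$
is the same for all small $q$. Put $u_a(x):=d(x,a)$. Taking $q$ close to zero gives $d(x,y)=u_a(x)-u_a(y)$. In particular, $u_a(z_p)-h(p)$ is constant, so $u_a(L(a))$ contains a lower half-line.

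For $x,y,z,w\in L(a)$, we claim that
$$(x,y)\approx(z,w)\iff u_a(x)-u_a(y)=u_a(z)-u_a(w).\tag{6}$$
Choose $q$ small for $(x,y)$ and $q'$ small for $(z,w)$, with $f_y(q)=f_w(q')$. The right side of (6) is then equivalent to $f_x(q)=f_z(q')$. This equality implies the left side by definition, and follows from it by (C3). Note that the menus witnessing the left side may have any common ceiling.

#### Step 4: The marginal cost on $(0,1)$

For $q\in(0,1)$, call $z\in L(a)$ a *probe at $q$* if $q<q_z$ and $f_z(q)\in I$. Dilution, applied to $a$ in $\{a,x\}$, gives the following.

**(P)** If $q<q_x$, then for all sufficiently small $p$ there is a probe $z$ at $q$ with $f_z(q)=p$ and $q\le q_{\{x,z\}}$.

Here $q<q_z$ because, for $p<\min\{q,1-q\}$, the menu supplied by Dilution strictly contains $\{a,z\}$. Taking $x=a$ shows that probes exist at every $q\in(0,1)$.

Define $\lambda(q):=u_a(z)-h(f_z(q))$ for a probe $z$ at $q$. To see that the choice of probe does not matter, let $z$ and $z'$ be probes. The sums of the shares at $q$ over $\{a,z\}$ and over $\{a,z'\}$ are both below $1$. By (P) and (4), there is a third probe $z''$ such that $q$ is small for both $(z,z'')$ and $(z',z'')$. By Step 3, all three probes give the same value.

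A probe at $q$ remains a probe near $q$. Hence $\lambda$ is continuous and strictly decreasing. Put $h_a(q):=-\lambda(q)$. For $q\in I$, the allocation $a$ is itself a probe and $u_a(a)=0$. So $h_a=h$ on $I$, and $h_a(0^+)=-\infty$.

Now let $q<q_x$ and $r:=f_x(q)$. By (P), for some $p$ there are probes $z$ at $q$ and $z'$ at $r$ with $f_z(q)=f_{z'}(r)=p$ and $q\le q_{\{x,z\}}$. Then $(x,z)\approx(a,z')$. By (6),
$$u_a(x)-\lambda(q)=u_a(x)-u_a(z)+h(p)=-u_a(z')+h(p)=h_a(r).$$
For $x\ne a$, this identity extends to $q=q_x$ by continuity. Therefore every proper $a$-menu $A$ satisfies
$$h_a(\rho(x,A))=u_a(x)-\lambda(\rho(a,A))\qquad(x\in A).\tag{7}$$

#### Step 5: A common utility

Let $a\succsim_nb$, so that $L(b)\subseteq L(a)$. By (7) and (C1), $u_a$ and $u_b$ order $L(b)$ in the same way. By (6), applied first to $b$ and then to $a$, equal $u_b$-differences imply equal $u_a$-differences. By Lemma A.3, the two functions are positive affine transformations of each other on $L(b)$.

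Fix $a_0$. Transform each $u_a$ so that it agrees with $u_{a_0}$ on $L(a)\cap L(a_0)$, and rescale $h_a$ by the same positive factor. Any $u_a$ and $u_b$ now agree on $L(a)\cap L(b)\cap L(a_0)$. They are non-constant there, because the three sets are nested. Being affinely related, they agree on all of $L(a)\cap L(b)$. They therefore define a single $u:X\to\mathbb R$.

Shift each $h_a$ so that $h_a(\frac12)=0$. By (7), $u(x)-h_a(\rho(x,A))$ is constant over $x\in A$ in each proper $a$-menu $A$.

#### Step 6: Ordering the costs

Let $a\succsim_nb$ and $0<p'<p<1$. Put $s:=h_a(p)-h_a(p')$, and define $p''$ by $h_b(p)-h_b(p'')=s$. Choose $z,z'\in L(b)$ of very low utility with $u(z')-u(z)=s$. By (7), we can make their utilities so low that $a$ and $b$ each have probability above $p$ in a binary menu with $z$ or with $z'$.

By Step 1, there are $a$-menus $A\ni z$ and $A'\ni z'$ with indices $p$ and $p'$. There are also $b$-menus $B\ni z$ and $B'\ni z'$ with indices $p$ and $p''$. By (7), $\rho(z,A)=\rho(z',A')$ and $\rho(z,B)=\rho(z',B')$. Gap Selectivity, with $x=a$ and $y=b$, gives $p''\le p'$. Hence
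$$h_b(p)-h_b(p')\le s=h_a(p)-h_a(p'),$$
and $h_a-h_b$ is non-decreasing.

Take $\varphi:=\varphi^*$ and $c$ from Lemma A.4. Each proper menu $A$ is an $a$-menu for a best element $a$, and $\varphi(A)=\varphi(a)$. So (2) holds, and $(u,\varphi,c)$ represents $\rho$ by Lemma A.1. It has fillers because $X_{\varphi(a)}\supseteq L(a)$. ∎

### A.3 Theorem 2.1: Necessity

Rank allocations by $\varphi$.

*Gap Consistency.* By (2), $(x,y)\trianglerighteq(z,w)$ implies $u(x)-u(y)\ge u(z)-u(w)$. The relation $\triangleright$ implies the strict inequality.

*Gap Selectivity.* Put $t:=\varphi(A)$ and $s:=\varphi(B)$, so that $t\ge s$. By (2), both $\lambda_{A'}-\lambda_A$ and $\lambda_{B'}-\lambda_B$ equal $u(z')-u(z)$. With $p:=\rho(x,A)$ and $p':=\rho(x,A')<p$, condition (iii) gives
$$g_s(p)-g_s(\rho(y,B'))=g_t(p)-g_t(p')\ge g_s(p)-g_s(p').$$
Hence $\rho(y,B')\le p'$.

*Dilution.* Put $t:=\varphi(A)$ and $\lambda:=u(x)-g_t(q)$. Since $q<\rho(x,A)$, we have $\sum_{y\in A}F_t(u(y)-\lambda)<1$. For small $p$, add an allocation with share $p$ by Lemma A.2(i), and complete the menu by Lemma A.2(ii). ∎

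### A.4 Theorem 2.2

Take a normalized representation with full range. By Lemma A.1, $a\succ^\rho b$ implies $\varphi(a)>\varphi(b)$.

Conversely, let $t:=\varphi(a)>\varphi(b)=:s$. Since $g_t-g_s$ is non-decreasing and non-constant, $d:=G_t(p)>G_s(p)$ for some $p>\frac12$. Let $p'>p$ solve $G_s(p')=d$. Choose $x^n,y^n\in X_s$ with $u(y^n)=n$ and $u(x^n)=n+d$, and put $B_n:=\{b,x^n,y^n\}$.

Consider the menus $B_n$ and $B_n\cup\{a\}$, whose ceilings are $\tau=s$ and $\tau=t$. In both, $y^n$ has probability below $\frac12$. By (2), the probabilities of $a$ and $b$ therefore tend to zero. So every limit point of the probabilities of $(x^n,y^n)$ has the form $(r,1-r)$ with $r\ge\frac12$. Their marginal costs differ by $d$, so condition (ii) excludes $r=1$, and $G_\tau(r)=d$. Thus
$$\rho(y^n,B_n)\to1-p'\quad\text{and}\quad\rho(y^n,B_n\cup\{a\})\to1-p>1-p'.$$
Hence $a\succ^\rho b$, with a three-element witness.

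Under (b), normalize the representation. Then $\varphi$ represents $\succsim^\rho$, and Section A.3 gives the first three axioms. For $y\ne a$ in $X_{\varphi(a)}$, (2) reads
$$u(y)=u(a)+G_{\varphi(a)}(\rho(y,\{a,y\})).$$
So full range gives Binary Richness. Under (a), Theorem 2.1 gives a representation, and the same identity together with Binary Richness gives full range. ∎

### A.5 Proposition 2.1

Part (i) follows from (2) on binary menus.

For (ii), suppose first that $u$, $\varphi$ and $g$ are continuous. Along a convergent sequence of proper menus, utilities and ceilings converge. No probability can tend to zero along a subsequence: some other probability would stay bounded away from zero, and conditions (i) and (ii) on the costs would make the difference of their marginal costs unbounded. So every limit point of the probabilities is strictly positive and satisfies (2) in the limit menu. Continuity follows from Lemma A.1.

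Now assume Continuity, and normalize by Lemma A.4. Then $g_t(\frac12)=0$, and each level satisfies $t=\sum_{k\ge3}2^{-k}\arctan G_t(1-\frac1k)$. Let $x^n\to x$ and $t:=\varphi(x)$.

*The utility is continuous.* Take $b\in X_t\setminus\{x\}$. Put $s:=\varphi(b)$, $t_n:=\max\{\varphi(x^n),s\}$ and $D_n:=g_{t_n}-g_t$. Each $D_n$ is monotone.

Consider menus $B$ with $\{x,b\}\subseteq B\subseteq\{x\}\cup X_s$. For large $n$, replacing $x$ by $x^n$ gives a menu $B_n$ with ceiling $t_n$. For $y,y'\in B\setminus\{x\}$, equation (2) and Continuity give
$$D_n(\rho(y,B_n))-D_n(\rho(y',B_n))\to0.$$
By Lemma A.2 with a fixed $\lambda$, there is $\delta>0$ such that any two distinct numbers in $(0,\delta)$ arise as $\rho(y,B)$ and $\rho(y',B)$. By monotonicity, the oscillation of $D_n$ on each compact subinterval of $(0,\delta)$ tends to zero.

Now choose $B$ in which both $x$ and $b$ have probability below $\delta$. Then
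$$u(x^n)-u(b)=g_{t_n}(\rho(x^n,B_n))-g_{t_n}(\rho(b,B_n))\to u(x)-u(b).$$

*The norm is continuous.* Otherwise, after passing to a subsequence, there is $\eta>0$ such that either $\varphi(x^n)\ge t+\eta$ for all $n$, or $\varphi(x^n)\le t-\eta$ for all $n$. Put $s:=t$ in the first case and $s:=\varphi(x^1)$ in the second. Choose $K\ge3$ with $\pi2^{-K}<\eta$. Choose $z\in X_s$ of such low utility that $p:=\rho(x,\{x,z\})>1-\frac1K$.

The ceilings $\tau_n$ of $\{x^n,z\}$ satisfy $|\tau_n-t|\ge\eta$. Put $p_n:=\rho(x^n,\{x^n,z\})$, so that $p_n\to p$. Then $G_{\tau_n}(p_n)=u(x^n)-u(z)\to G_t(p)$, and hence $G_{\tau_n}(p_n)-G_t(p_n)\to0$. The function $|G_{\tau_n}-G_t|$ is non-decreasing on $(\frac12,1)$. So the terms with $k\le K$ in the series for $\tau_n-t$ tend to zero. This gives $\limsup|\tau_n-t|<\eta$, a contradiction.

*The marginal cost is jointly continuous.* Let levels $\tau_n$ converge to a level $\tau$. For each $n$, all terms in the series for $\tau_n-\tau$ have the same sign, so each term tends to zero. Since $g_{\tau_n}-g_\tau$ is monotone and vanishes at $\frac12$, it tends to zero uniformly on each $[\frac1k,1-\frac1k]$. ∎

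### A.6 Theorem 2.3

Binary menus show that $u$ and $\hat u$ order $X$ in the same way. The fillers of one representation might raise the ceiling in the other. We therefore compare nested menus, whose ceilings are ordered in both.

*Claim.* If $u(x)-u(y)\ge u(z)-u(w)\ge0$ and $u(y)\ge u(w)$, then $\hat u(x)-\hat u(y)\ge\hat u(z)-\hat u(w)$. The conclusion is strict if the first inequality is strict.

By Lemma A.2, there are proper menus $B\supseteq A\supseteq\{x,y,z,w\}$ with the same $\varphi$-ceiling and $\lambda_B=\lambda_A+u(y)-u(w)$. By (2),
$$\rho(y,B)=\rho(w,A)\le\rho(z,A)\le\rho(x,B),$$
and the last inequality is strict in the strict case. Since $\hat\varphi(B)\ge\hat\varphi(A)$, condition (iii) for $\hat c$ and equation (2) prove the claim. The claim also holds with the two representations exchanged.

Suppose $u(x)-u(y)=u(z)-u(w)$. After relabeling, this difference is non-negative and $u(y)\ge u(w)$. The claim gives $\hat u(x)-\hat u(y)\ge\hat u(z)-\hat u(w)$, and the exchanged claim excludes strict inequality. Lemma A.3 now gives (i).

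Rescale so that $\hat u=u$. Fix $a\in X$ and $q\in(0,1)$. For all small $p<q$, Dilution gives a menu $B\ni a,z$ with $\varphi(B)=\varphi(a)$, $\rho(a,B)=q$ and $\rho(z,B)=p$. Since $\hat\varphi(B)\ge\hat\varphi(a)$,
$$\hat g_{\hat\varphi(a)}(q)-\hat g_{\hat\varphi(a)}(p)\le u(a)-u(z)=g_{\varphi(a)}(q)-g_{\varphi(a)}(p).$$
The reverse inequality holds for small $p$ by symmetry. So $\hat g_{\hat\varphi(a)}-g_{\varphi(a)}$ takes the same value at $q$ as at all small $p$. As $q$ is arbitrary, this proves (ii).

In a normalized representation, $\varphi(a)>\varphi(b)$ holds exactly when $g_{\varphi(a)}-g_{\varphi(b)}$ is non-decreasing and non-constant. So (iii) follows from (ii). ∎

### A.7 Theorem 2.4

*Part (i).* Binary menus give $\hat u=\psi\circ u$, where $\psi$ is a strictly increasing bijection between the intervals $u(X)$ and $\hat u(X)$. Hence $\psi$ is continuous. We may assume that $u$ is not constant, and it suffices to show that $\psi$ is affine near each interior point $v$ of $u(X)$.

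Choose a compact segment $K\subseteq X$ with $v$ interior to $u(K)$. Let $S$ consist of a maximizer of $\varphi$ on $K$ and a maximizer of $\hat\varphi$ on $K$. All menus between $S$ and $K$ have the same $\varphi$-ceiling $t$, and they also have the same $\hat\varphi$-ceiling.

Choose $v_0$ interior to $u(K)$ with $v_0\notin u(S)\cup\{v\}$, and consider the equation
$$\sum_{x\in S}F_t(u(x)-\lambda)+\sum_{i=1}^3F_t(v_i-\lambda)=1.$$
By Lemma A.1, it has a solution $\lambda_0$ at $(v_1,v_2,v_3)=(v,v,v_0)$. For $(v_1,v_2,\lambda)$ near $(v,v,\lambda_0)$, it has a solution $v_3$ near $v_0$. Suppose also that $v_1$ and $v_2$ are distinct and lie outside $u(S)$. Adding to $S$ three points of $K$ with utilities $v_1,v_2,v_3$ then gives a menu with multiplier $\lambda$.

Apply this to $(v_1,v_2,\lambda_0)$ and to $(v_1+s,v_2+s,\lambda_0+s)$. The first two added points have the same probabilities in the two menus. Equation (2) for the second representation gives
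$$\psi(v_1)-\psi(v_2)=\psi(v_1+s)-\psi(v_2+s).$$
By continuity, this holds for all $v_1,v_2$ near $v$ and all small $s$. Taking $s=v_1-v_2$ gives Jensen's equation, so $\psi$ is affine near $v$.

*Part (ii).* Rescale so that $\hat u=u$, and let $\varphi(a)>\varphi(b)$. Since $u$ is continuous and nowhere locally constant, there are $a'$ and $b'$, arbitrarily close to $a$ and $b$, with
$$|u(a')-u(a)|=|u(b')-u(b)|=:d>0.$$
Put $A:=\{a,a'\}$ and $B:=\{b,b'\}$, with $b'$ close enough to $b$ that $\varphi(A)>\varphi(B)$. Let $p_A,p_B>\frac12$ be the larger probabilities in these menus. Then $G_{\varphi(A)}(p_A)=d=G_{\varphi(B)}(p_B)$, so strict ordering gives $p_A<p_B$. If $\hat\varphi(A)\le\hat\varphi(B)$, then
$$d=\hat G_{\hat\varphi(A)}(p_A)<\hat G_{\hat\varphi(B)}(p_B)=d,$$
which is impossible. So $\hat\varphi(A)>\hat\varphi(B)$. Letting $a'\to a$ and $b'\to b$ yields $\hat\varphi(a)\ge\hat\varphi(b)$.

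To obtain strictness, choose $a^*,b^*$ on the segment $[a,b]$ with $\varphi(a)>\varphi(a^*)>\varphi(b^*)>\varphi(b)$. Construct menus $A^*$ and $B^*$ for this pair as above, with $\varphi(A^*)<\varphi(a)$. The weak inequality just proved gives
$$\hat\varphi(a)\ge\hat\varphi(A^*)>\hat\varphi(B^*)\ge\hat\varphi(b^*)\ge\hat\varphi(b).$$
Exchanging the representations shows that $\varphi$ and $\hat\varphi$ induce the same ranking. ∎

### A.8 Proposition 3.1

*The ranking and the axioms.* Under each ceiling, $\rho$ is logit and $\psi_t$ is onto $\mathbb R$. So Positivity and Continuity hold, as do Dilution and Binary Richness for the ranking by $x_2$. Also, $a\succ^\rho b$ requires $a_2>b_2$.

Conversely, let $a_2>b_2$, and put $x:=(n+1,b_2)$ and $y:=(n,b_2)$. In both $\{b,x,y\}$ and $\{a,b,x,y\}$, the probability of $x$ tends to one as $n\to\infty$. The odds of $y$ against $x$ are $\exp(-1-e^{-t}(3n^2+3n+1))$, with $t=b_2$ in the first menu and $t=a_2$ in the second. So adding $a$ raises the probability of $y$ for large $n$, and $a\succ^\rho b$.

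*Three menus.* Let the menus $A_1,A_2,A_3$ have ceilings $t_1\le t_2\le t_3$. Write $\ln\rho(x,A_i)=\psi_{t_i}(x_1)-k_i$. Put $u(x):=\psi_{t_2}(x_1)$ and $g_{t_2}:=\ln$. For $t_i\ne t_2$, put
$$g_{t_i}(p):=\psi_{t_2}\bigl(\psi_{t_i}^{-1}(\ln p+k_i)\bigr).$$
Then (2) holds on all three menus. The derivative $\psi_t'$ is positive and non-increasing in $t$. So $\psi_{t_2}\circ\psi_{t_1}^{-1}$ has slope at most one, and $\psi_{t_2}\circ\psi_{t_3}^{-1}$ has slope at least one. This gives condition (iii). Extend $g_t$ to all levels by linear interpolation in $t$, keeping it constant in $t$ outside $[t_1,t_3]$.

*No representation.* Suppose that $(\hat u,\hat\varphi,\hat c)$ represents $\rho$. Let $Y:=\mathbb R\times\{0\}$, fix $t\in\{1,2\}$, and put $a:=(0,t)$. By Lemma A.1 and the first part of this proof, every menu consisting of $a$ and points of $Y$ has ceiling $\hat\varphi(a)$.

Take two pairs in $Y$ with equal $\psi_t$-differences. To each pair add $a$ and one further point of $Y$ with a large payoff. Choose these two points so that the pairs receive the same probabilities. By (2), the pairs have equal $\hat u$-differences. Since $\hat u$ is strictly increasing along $Y$, Lemma A.3 shows that it is a positive affine transformation of $\psi_t$ there. This holds for both $t=1$ and $t=2$. But $\psi_2$ is not an affine transformation of $\psi_1$. ∎

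### A.9 Proposition 3.2

Fix a norm ranking. Number the indifference classes of $\mathcal D$ in increasing order, and let $i(A)$ be the class of $A$. Let $p_0<\dots<p_J$ be the observed probabilities. Consider the linear system in $(u,\eta)$
$$u(x)-u(y)=\sum_{l\le i(A)}\sum_{j=1}^J\eta_{lj}\Bigl(\mathbf 1[\rho(x,A)>p_{j-1}]-\mathbf 1[\rho(y,A)>p_{j-1}]\Bigr)\qquad(x,y\in A\in\mathcal D),$$
with $\eta_{1j}>0$ and $\eta_{lj}\ge0$.

A representation whose norm induces the ranking gives a solution. Take $\sum_{l\le i}\eta_{lj}$ to be the increment on $[p_{j-1},p_j]$ of the marginal cost of class $i$.

Conversely, given a solution, choose continuous non-decreasing functions $k_l$ on $(0,1)$ with increments $\eta_{lj}$. Take $k_1$ strictly increasing with $k_1(0^+)=-\infty$, and put $g_i:=\sum_{l\le i}k_l$. For $x$ in some menu of $\mathcal D$, let $\varphi(x)$ be the least $i$ such that $A\succsim_n\{x\}$ for a menu $A$ of class $i$. For other $x$, let $\varphi(x):=1$. Then $\varphi(A)=i(A)$ and (2) holds on $\mathcal D$.

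The system has integer coefficients. By Motzkin's transposition theorem, it has no solution exactly when some integer combination of the equations eliminates $u$, gives every $\eta_{lj}$ a non-negative coefficient, and gives some $\eta_{1j}$ a positive coefficient. Exchanging $x$ and $y$ where necessary, we may take the multipliers non-negative. A combination that eliminates $u$ is then a loop. The coefficient of $\eta_{lj}$ is $N(B,p)$ for $i(B)=l$ and $p\in[p_{j-1},p_j)$, and $N$ vanishes for $p$ outside $[p_0,p_J)$. So the system has no solution exactly when there is an improving loop. ∎

### A.10 Proposition 3.3

Identify each allocation with its gift $v$. Every proper menu has a positive largest gift, so Positivity and Continuity hold. Given finitely many proper menus, let $t_0>0$ be the smallest of their largest gifts. The cost $c(p,t)=\max\{t,t_0\}\,p\ln p$, with $u(x)=x_1$ and $\varphi(x)=x_2$, reproduces $\rho$ on them.

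Suppose that $(\hat u,\hat\varphi,\hat c)$ represents $\rho$. In the menu $\{0,v,2v\}$, the probabilities $p_0>p_1>p_2$ do not depend on $v$. Its ceiling is at least $\hat\varphi(0)$. Hence
$$\hat u(v)-\hat u(2v)\ge\hat g_{\hat\varphi(0)}(p_1)-\hat g_{\hat\varphi(0)}(p_2)>0\qquad(0<v\le5).$$
The middle term does not depend on $v$, so $\hat u(2^{-k})\to\infty$. But $p_0>p_1$ gives $\hat u(0)>\hat u(2^{-k})$ for every $k\ge0$, a contradiction. ∎

## B Relation to the Conditions of Hashidate and Yoshihara

HY's Theorem 2.1 concerns a convex $X\subseteq\mathbb R^2$. Under Positivity, it relates six axioms to (1). The axioms are Continuity, Normative Weak Order, Selfishness-Acyclicity, Normative Independence, Normative Selectivity and Normative Richness. In their representation, $u$ is a continuous, strictly increasing function of $x_1$ onto $\mathbb R$, and $\varphi$ is continuous. The costs are $C^2$ and satisfy our (i)–(iii), together with $g_t(1^-)=+\infty$. They also satisfy level activity: each $g_{t'}-g_t$ is either constant or non-constant on $(0,\frac12)$.

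In the representation they construct, $\varphi$ represents their derived ranking. Normative Richness supplies every own payoff under every ceiling, so that representation has full range. Every $\rho$ satisfying their axioms is therefore covered by Theorems 2.1 and 2.2 above. Normative Richness does not follow from (1) alone, since it fails on any constant-sum line. We accordingly state richness on both sides of our equivalences.

The inclusion is strict in several ways. Example 2.1 has non-selfish utilities that are bounded above. Even for selfish utility, Theorem 2.2 covers HY's Example A.1, in which level activity fails and their derived ranking is intransitive. There our revealed norm is the weak order represented by $\max\{x_2,0\}$.

Dilution is weaker than Normative Richness within the model. We do not claim an implication between the two axioms in isolation.

## C Independence of the Axioms

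Each example below satisfies Positivity. With allocations ranked by $x_2$, it satisfies two of the three axioms in Theorem 2.1(a). It has no representation, so the third axiom cannot be dropped.

**Gap Consistency.** The rule in Proposition 3.1 satisfies Dilution. It satisfies Gap Selectivity because, in the configuration of that axiom, $\rho(x,A')/\rho(x,A)=\exp(\psi_t(z_1)-\psi_t(z_1'))$, and the increments of $\psi_t$ fall as $t$ rises.

**Gap Selectivity.** On $\mathbb R^2$, take logit with utility $x_1$ and temperature $\exp(-\max_{y\in A}y_2)$. The proofs of Gap Consistency and Dilution in Section A.3 do not use condition (iii), so both axioms hold. For large $M$, adding $(-M,1)$ to $\{(1,0),(0,0)\}$ makes $(1,0)$ more likely and $(0,0)$ less likely. This contradicts (2) and (iii) in any representation.

**Dilution.** The rule in Proposition 3.3 satisfies the two four-menu axioms, because it agrees on any four menus with a representation in which $\varphi(x)=x_2$.
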